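# Half a Derivative per Row: What Block Kaczmarz Minimizes on Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an inconsistent least-squares problem, tail averages of the uniformly sampled block Kaczmarz method converge to the minimizer of a weighted residual. The weight is an average of inverse Gram matrices, and existing bounds control it through the worst block. We identify this weight when the rows are values of a smooth feature map on a $d$-dimensional domain. For $d=1$ and block size $k$, the method minimizes a Sobolev norm of order $(k-1)/2$. For $d=2$ the derivatives are replaced by a logarithm, and for $d\ge3$ the norm is equivalent to $L^2$. We obtain the exact order of the condition number of the weight, with and without regularization, and show that the bias stays bounded under grid refinement even when the variance diverges. For noisy data in one dimension, the tail averages grow like $(\log T)^{k-2}$ and have a Cauchy limit law. For consistent data, the same weight can make uniform sampling polynomially faster than volume sampling.

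## 1. Introduction

Many least-squares problems have one equation for each point of a domain:

$$
\min_{x\in\mathbb R^n}\int_\Omega \big(a(s)^\top x-b(s)\big)^2\,d\mu(s),\qquad \Omega=[0,1]^d. \tag{1.1}
$$

Here $a:\Omega\to\mathbb R^n$ is a smooth feature map, $b\in L^2(\mu)$, and $\mu$ is Lebesgue measure or the uniform distribution on a grid. Polynomial fitting is one example. Another is the computation of a natural gradient direction, where $a(s)$ is the parameter gradient of a neural network at the input $s$.

Such problems are accessed by evaluating $a$ and $b$ at a few random points, which makes block Kaczmarz methods a natural choice. Goldshlager, Hu, and Lin [1] showed that under uniform sampling these methods solve a *weighted* least-squares problem. They also found experimentally that the unregularized method fails on discretizations of (1.1), where nearby points give nearly singular blocks. In this work we determine what the weight is for these problems.

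### 1.1. Notation

We write $(Ax)(s)=a(s)^\top x$, denote the solution of (1.1) by $x^*$, and set $r=b-Ax^*$. The Euclidean norm is $|\cdot|$ and the $L^2(\mu)$ norm is $\|\cdot\|$. The grid is $\Omega\cap h\mathbb Z^d$ with $1/h$ an integer, so it has $m=(1+1/h)^d$ points. We set $h=0$ for Lebesgue measure.

A block $S=(s_1,\dots,s_k)$ consists of $k\ge2$ points drawn from $\mu$, independently for Lebesgue measure and without replacement on a grid. The matrix $A_S$ has rows $a(s_i)^\top$, and the vector $u_S$ has entries $u(s_i)$. For $d=1$, $u[s_1,\dots,s_j]$ is a divided difference and $H^\beta(0,1)$ is the space of restrictions of $H^\beta(\mathbb R)$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$, $k$ and $a$. The spacing $h$ is assumed to be below a threshold depending on the same data.

### 1.2. Randomized Block Kaczmarz

Fix $0\le\lambda\le1/2$ and let $M_S=(A_SA_S^\top+\lambda kI)^{-1}$. Starting from a fixed $x_0$, each iteration does the following.

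1. *Sample* a new block $S_t$.
2. *Update* $x_{t+1}=x_t+A_{S_t}^\top M_{S_t}(b_{S_t}-A_{S_t}x_t)$.

As in [1], we call the method RBK-U when $\lambda=0$ and ReBlocK-U when $\lambda>0$. The tail average with burn-in $T_b<T$ is $\bar x_T=(T-T_b)^{-1}\sum_{t=T_b+1}^Tx_t$.

### 1.3. The Weighted Solution

The analysis of [1] rests on the weighted norm and its minimizer,

$$
\|u\|_{\overline W}^2=\mathbb E\,u_S^\top M_Su_S,\qquad x^{(\rho)}=\operatorname*{argmin}_x\|Ax-b\|_{\overline W},
$$

where $\rho$ is the law of $S$. The *bias* is $x^{(\rho)}-x^*$. With $r^{(\rho)}=b-Ax^{(\rho)}$ and $P(S)=A_S^\top M_SA_S$, the rate $\alpha$ and the variance $V$ are given by

$$
\overline P=\mathbb E\,P(S),\qquad \alpha=\lambda_{\min}(\overline P),\qquad V=\mathbb E\,|A_S^\top M_Sr^{(\rho)}_S|^2 .
$$

The condition number $\kappa(\overline W)$ is the ratio of the supremum to the infimum of $\|u\|_{\overline W}^2/\|u\|^2$.

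For RBK-U, [1, Theorem 3.1] bounds the condition number, bias and variance in terms of the worst block. All three bounds diverge as the grid is refined, in every dimension. This leaves a basic question unanswered.

> **Question 1.1.** Which norm of the residual does block Kaczmarz minimize when its rows are sampled from a continuous domain?

### 1.4. Contributions

1. **We identify the norm.** In one dimension, every row after the first adds half a derivative. The effect is logarithmic in two dimensions and absent in three or more (Theorem 3.1). This characterizes the right-hand sides for which RBK-U has finite variance.

2. **We show that under grid refinement only the variance diverges.** The bias is $O(\|r\|)$ in every dimension. The condition number and the variance under white noise have exact order $m^{k-1}$, $\log m$ and $1$ for $d=1$, $d=2$ and $d\ge3$ (Theorem 4.1).

3. **We find the limit law when the method fails.** For noisy data on an interval, $(\bar x_T-x^*)/(\log T)^{k-2}$ converges to a multivariate Cauchy distribution (Theorem 5.1). For $k\ge3$, the tail average is eventually worse than a single iterate.

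4. **We determine the dependence on the regularization.** For ReBlocK-U, the general bound $\kappa(\overline W)=O(1/\lambda)$ is replaced by the exact orders $\lambda^{-1/2}\log^{k-2}(1/\lambda)$, $\log(1/\lambda)$ and $1$ (Theorem 6.1).

5. **We show that the weight can accelerate convergence.** For features of smoothness $p$ on a circle, we determine the weight uniformly in $k$ (Theorem 7.1). Uniform sampling has rate at least of order $(k/n)^{p+1}\log(n/k)$, whereas volume sampling has rate at most of order $(k/n)^{2p}$ (Corollary 7.2).

The constants in the first four results depend on $k$ and can be very large. These results give orders of growth in $m$, $T$ and $\lambda$, and they do not predict numerical values for a particular experiment.

### 1.5. Related Works

The closest work is [1], whose framework we use throughout. It builds on block Kaczmarz [4], tail averaging for single rows [3], and the regularized iteration of [5]. Sharp rates are known for Gaussian sketches [7] and volume sampling [6], and volume sampling has been proposed as a theoretical proxy for uniform sampling [2]. Those rates depend only on the singular values. The bias of subsampled least squares has also been characterized precisely when the sample is larger than the number of unknowns [8], whereas here $k\le n$.

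Several ingredients have precedents. Needell and Ward [9] observed that projecting onto pairs of nearly parallel rows can speed up the Kaczmarz method. The singular values of an individual clustered block are described by the flat limit of kernel matrices [10]. Closely spaced samples give infinite squared risk for univariate ReLU interpolation [11], and [12, 13] prove lower bounds for interpolating noise in Sobolev spaces. Stable limits for averaged stochastic gradient descent appear in [14], with the heavy tail assumed.

We use standard facts about divided differences [15] and de Boor's estimates for the smoothest interpolant of given data [16, 17]. Identity (2.3) below is the Douglas integral formula [18] for two nodes, and an identity of Melnikov and Verdera [19] for three. We are not aware of earlier work connecting these formulas to the objective of a row-action method.

## 2. Overview of the Analysis

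In Sections 2 to 6 we assume that blocks degenerate only when their points collide, and no faster than they do for polynomials.

**Assumption 2.1.** The map $a$ is $C^\infty$ near $\Omega$ and its components are linearly independent on $\Omega$. There is a constant $C_0$ such that, for any $k$ distinct points $S$ and any polynomial $f$ of degree less than $k$, some $x$ satisfies $A_Sx=f_S$ and $|x|\le C_0\sup_\Omega|f|$.

In particular, $A_S$ has full row rank. The interpolation condition holds whenever the span of the features contains the polynomials of degree less than $k$.

It also holds, after rescaling the interval, for the experiments of [1, Section 3.1]. There $k=30$ and the features span the Chebyshev polynomials $T_1,\dots,T_{100}$. This span consists of the polynomials of degree at most $100$ with mean zero under the arcsine law, so it contains $f-\gamma\prod_i(s-s_i)^2$ for some $|\gamma|\lesssim\sup|f|$.

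The variance $V$ determines the error up to constants. The upper bound below is that of [1].

**Proposition 2.2.** *For RBK-U, $\alpha\gtrsim1$. If $\|b\|_{\overline W}<\infty$, then $V=\|r^{(\rho)}\|_{\overline W}^2$ and*

$$
\frac{V}{T-T_b}\le\mathbb E|\bar x_T-x^{(\rho)}|^2\le(1-\alpha)^{T_b+1}|x_0-x^{(\rho)}|^2+\frac{2V}{\alpha^2(T-T_b)}. \tag{2.1}
$$

*If $\|b\|_{\overline W}=\infty$, then $\mathbb E|\bar x_T|^2=\infty$.*

Our starting point is that an RBK step is unchanged by invertible row operations within the block. For $d=1$ we replace the rows by their divided differences. Let $B(S)$ be the matrix with rows $a[s_1]^\top,\dots,a[s_1,\dots,s_k]^\top$. Then

$$
A_S^+u_S=B(S)^+\big(u[s_1],\,u[s_1,s_2],\dots,u[s_1,\dots,s_k]\big)^\top. \tag{2.2}
$$

The matrix $B(S)$ remains smooth and well conditioned as the points collide (Lemma A.3). The singular behavior is therefore confined to the divided differences of $u$. Their mean square is given by

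$$
\int_{\mathbb R^{q+1}}|u[s_0,\dots,s_q]|^2\,ds=\frac{(2\pi)^q}{q!}\int_{\mathbb R}|\xi|^q\,|\hat u(\xi)|^2\,d\xi, \tag{2.3}
$$

where $\hat u$ is the unitary Fourier transform (Lemma A.4).

A rough count suggests the role of the dimension. Suppose the residual has frequency $\xi$. Placing one more point within a wavelength of $s_1$ has probability about $|\xi|^{-d}$, and it multiplies the squared step by at most about $|\xi|^2$. Clusters should thus dominate for $d=1$ and be negligible for $d\ge3$. For $d=2$ the count allows one logarithm per point, and an additional geometric argument shows that only one logarithm occurs.

## 3. The Norm Minimized by RBK-U

For $u\in L^2(\Omega)$, define the possibly infinite quantity

$$
\|u\|_X^2=\begin{cases}
\|u\|_{H^{(k-1)/2}(0,1)}^2, & d=1,\\[4pt]
\|u\|^2+\displaystyle\iint_{\Omega\times\Omega}\frac{|u(s)-u(s')|^2}{|s-s'|^2}\,ds\,ds', & d=2,\\[8pt]
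\|u\|^2, & d\ge3.
\end{cases}
$$

The middle norm corresponds to the Fourier weight $\log(2+|\xi|)$.

**Theorem 3.1.** *For RBK-U with Lebesgue measure,*

$$
\|u\|_{\overline W}\asymp\|u\|_X\qquad\text{for all }u\in L^2(\Omega).
$$

*Consequently, the tail averages have finite second moments if and only if $\|b\|_X<\infty$. In that case (2.1) holds, and*

$$
\|Ax^{(\rho)}-b\|_X^2\asymp V\asymp\min_x\|Ax-b\|_X^2 .
$$

On an interval, RBK-U therefore fits $(k-1)/2$ derivatives of $b$ without evaluating any of them, and larger blocks require smoother data. A jump in $b$ gives infinite variance for every $k\ge2$. The function $b(s)=|s-1/2|$ gives finite variance for $k\le3$ and infinite variance for $k\ge4$. For $d\ge3$ no smoothness is needed, although arbitrarily ill-conditioned blocks still occur. The proof is in Appendix B.

**Example 3.2 (Fitting a line).** Let $a(s)=(1,s)^\top$ and $k=2$, so that each iterate is the secant of $b$ through two random points. For smooth $b$, its slope satisfies

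$$
\mathbb E[\text{slope}]=2\int_0^1b(s)\log\frac{s}{1-s}\,ds,\qquad \mathbb E[\text{slope}^2]=\iint\frac{|b(s)-b(s')|^2}{|s-s'|^2}\,ds\,ds'.
$$

The second moment is the squared $H^{1/2}$ seminorm. The mean is a bounded functional on $L^2$, because contributions from the two sides of a point cancel.

## 4. Bias and Variance on Fine Grids

In the experiments of [1, Section 3.1], the variance was too large for the bias to be measured. The cancellation in Example 3.2 persists for all block sizes, which lets us separate the two. Set

$$
K_m=m^{k-1}\quad(d=1),\qquad K_m=\log m\quad(d=2),\qquad K_m=1\quad(d\ge3).
$$

**Theorem 4.1.** *For RBK-U on the grid and every $b$,*

$$
\kappa(\overline W)\asymp K_m,\qquad |x^{(\rho)}-x^*|\lesssim\|r\|,\qquad V\lesssim K_m\|r\|^2 .
$$

*If $b=Ay+z$, where $y$ is fixed and the values of $z$ are independent with mean zero and variance $\sigma^2$, then*

$$
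\mathbb E_z|x^{(\rho)}-x^*|^2\lesssim\sigma^2/m,\qquad \mathbb E_zV\asymp\sigma^2K_m .
$$

For comparison, a block of $k$ consecutive points on a grid line has a pseudoinverse of norm of order $h^{1-k}$. The bounds of [1, Theorem 3.1] on the condition number, bias and variance therefore grow like $m^{2(k-1)/d}$, $m^{(k-1)/d}$ and $m^{4(k-1)/d}$.

The second part of the theorem is the noise model of those experiments. As their grid is refined, the bias tends to zero. By (2.1), however, the number of iterations needed for a fixed mean squared error grows like $m^{k-1}$. This failure differs from the triangle in [1, Example 3.2], where the bias also diverges. The proof is in Appendix C.

## 5. Noisy Data in One Dimension

An infinite variance does not by itself rule out convergence in probability. To see what a typical run does, let $d=1$, let $\mu$ be Lebesgue measure, and suppose each iteration observes

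$$
b_{S_t}=A_{S_t}x^*+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_k),
$$

with $\sigma>0$ and independent noise.

Let $v(s)$ be the shortest vector $x$ such that $(Ax)(s+y)=y^{k-1}+O(y^k)$ as $y\to0$. Write $Q_t=I-P(S_t)$ and define

$$
g(\eta)=\frac{k\,2^{k-2}\sqrt\pi\,\sigma}{(k-2)!}\int_0^1|\eta^\top v(s)|\,ds,\qquad
\Gamma(\theta)=\mathbb E\,g(\theta+Q_0\theta+Q_0Q_1\theta+\cdots).
$$

The series converges in mean square because $\alpha>0$.

**Theorem 5.1.** *In this model the RBK-U iterates $x_t$ are bounded in probability. If $T\to\infty$ with $T_b\le T/2$, then*

$$
\frac{\bar x_T-x^*}{(\log T)^{k-2}}\ \Longrightarrow\ Z,\qquad \mathbb E\,e^{i\theta^\top Z}=e^{-\Gamma(\theta)} .
$$

*The function $\Gamma$ is a nonzero seminorm, and $Z\ne0$ almost surely.*

For $k=2$ the error of the tail average stays of constant order, and for $k\ge3$ it tends to infinity in probability. This happens with bounded features, Gaussian noise and a correctly specified model. The convergence result for noisy problems in [1, Appendix D] implicitly requires integrable steps, which fails here. The proof is in Appendix D.

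## 6. The Effect of Regularization

Regularization limits the contribution of each cluster. Set

$$
L_\lambda=\lambda^{-1/2}\log^{k-2}(1/\lambda)\quad(d=1),\qquad L_\lambda=\log(1/\lambda)\quad(d=2),\qquad L_\lambda=1\quad(d\ge3).
$$

**Theorem 6.1.** *For ReBlocK-U with Lebesgue measure, $0<\lambda\le1/2$, and every $b\in L^2(\Omega)$,*

$$
\kappa(\overline W)\asymp L_\lambda,\qquad V\lesssim L_\lambda\|r\|^2,\qquad
|x^{(\rho)}-x^*|\lesssim\begin{cases}\log^{k-1}(1/\lambda)\,\|r\|,&d=1,\\ \|r\|,&d\ge2.\end{cases}
$$

The corresponding bounds of [1, Theorem 5.1], which hold for arbitrary matrices, have orders $\lambda^{-1}$, $\lambda^{-2}$ and $\lambda^{-1/2}$. Reducing $\lambda$ is thus much less costly on a continuous problem than in the worst case. We do not claim that the bias bound for $d=1$ is sharp. The proof is in Appendix C.

## 7. Large Blocks and Faster Convergence

We now allow $k$ to grow. In this section and Appendix E, constants depend only on an integer $p\ge1$. The points are independent and uniform on the circle $\mathbb T=\mathbb R/\mathbb Z$, and the features are

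$$
1,\qquad \sqrt2\,j^{-p}\cos 2\pi js,\qquad \sqrt2\,j^{-p}\sin2\pi js,\qquad 1\le j\le J. \tag{7.1}
$$

For $J=\infty$, the norm $|x|$ is equivalent to the $H^p(\mathbb T)$ norm of $Ax$. Since $|A_S^+u_S|$ is the least norm of an interpolant, the next theorem extends to any features with this property, with constants that also depend on the equivalence. This includes the periodic Matérn kernel of smoothness $p-1/2$.

**Theorem 7.1.** *For RBK-U with $J=\infty$, every $k>p$, and every $u\in L^2(\mathbb T)$,*

$$
\|u\|_{\overline W}^2\asymp\sum_{\xi\in\mathbb Z}w(\xi)|\hat u(\xi)|^2,\qquad
w(\xi)=\begin{cases}(1+|\xi|)^{2p},&|\xi|\le k,\\ k^{p+1}|\xi|^{p-1}\log(e|\xi|/k),&|\xi|>k.\end{cases}
$$

The Sobolev order thus saturates at $(p-1)/2$, up to a logarithm. Because the weight keeps growing beyond frequency $k$, it preconditions modes that a well-spaced block cannot resolve.

**Corollary 7.2.** *Let $p<k\le J<\infty$ and $n=2J+1$. The rate of RBK-U for the features (7.1) satisfies*

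$$
\alpha\gtrsim(k/n)^{p+1}\log(n/k).
$$

*For any matrix with the same singular values, sampling blocks with probability proportional to $\det(A_SA_S^\top)$ gives a rate*

$$
\alpha^{\rm vol}\lesssim(k/n)^{2p}.
$$

The order $(k/n)^{2p}$ is also the guarantee of [1, Corollary 4.2] for Gaussian rows with this spectrum. On consistent problems, uniform sampling improves the rate by a factor of order at least $(n/k)^{p-1}\log(n/k)$. For large $p$ this nearly takes the square root of the iteration count, without momentum. The gain comes from nearly singular blocks, and the statement assumes exact arithmetic. Both proofs are in Appendix E.

## 8. Conclusions

On a continuous problem, the weight of block Kaczmarz is determined by how often sample points collide. In one dimension the collisions turn the objective into a Sobolev norm. This speeds up consistent problems and prevents mean-square convergence for rough data. In three or more dimensions the weight is well conditioned without regularization, so one-dimensional experiments can be a poor guide to higher-dimensional applications.

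Two questions remain open. We do not know how the bias for smooth features depends on a growing block size. Nor do we know how much of the gain in Corollary 7.2 survives at a given noise level.

## Appendix A. Helpful Lemmas

Let $\delta_j=|s_j-s_1|$. Let $\Lambda$ be the least value of $\sup_\Omega|f|$ among polynomials of degree less than $k$ with $f(s_1)=1$ and $f(s_2)=\dots=f(s_k)=0$. For $d=1$, put

$$
c_i=\prod_{j\ne i}(s_i-s_j)^{-1},\qquad\text{so that}\qquad u[s_1,\dots,s_k]=c^\top u_S .
$$

Given $s_1$, the law of $(s_2,\dots,s_k)$ is at most a constant times $\mu^{k-1}$ restricted to $s_j\ne s_1$. In upper bounds for nonnegative integrands we may therefore treat these points as independent.

**Lemma A.1 (Lagrange polynomials).** *The following hold uniformly in $s_1$.*

*(a) $\Lambda\lesssim\prod_{j\ge2}\delta_j^{-1}$. Hence $\mathbb E[\Lambda\mid s_1]\lesssim1$ for $d\ge2$, and $\mathbb E[\Lambda^2\mid s_1]\lesssim1$ for $d\ge3$.*

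*(b) If $d=2$ and $\sqrt2\le R\le\infty$, then $\mathbb E[\min(\Lambda,R)^2\mid s_1]\lesssim\log\min(R,1/h)$.*

*(c) If $d=1$, $h=0$ and $R\ge\sqrt2$, then*

$$
\mathbb E[\min(|c_1|,R)^2\mid s_1]\asymp R\log^{k-2}R,\qquad \mathbb E[\min(|c_1|,R)\mid s_1]\asymp\log^{k-1}R .
$$

*Proof.* (a) Multiply the affine functions $\langle s-s_j,s_1-s_j\rangle/\delta_j^2$ over $j\ge2$. The moment bounds follow because $\int_{s\ne s_1}|s-s_1|^{-\gamma}d\mu\lesssim1$ for $\gamma<d$.

(b) The event $\min_j\delta_j<1/R$ has probability $O(R^{-2})$ and contributes $O(1)$. On its complement we may assume, at the cost of a factor $k-1$, that $s_2$ is a nearest point to $s_1$.

For $j\ge3$, let $\phi_j$ be the angle between $s_2-s_1$ and $s_j-s_1$. If $\sin\phi_j\ne0$, there is an affine function equal to $1$ at $s_1$ and $0$ at both $s_2$ and $s_j$. Its gradient has length

$$
\frac{|s_2-s_j|}{\delta_2\delta_j|\sin\phi_j|}\le\frac{2}{\delta_2|\sin\phi_j|}.
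$$

It can replace two of the factors in (a). With $\gamma_j=\min(1,\delta_j/|\sin\phi_j|)$, choosing the best $j$ gives

$$
\Lambda^2\lesssim\Big(\min_{j\ge3}\gamma_j\Big)^2\prod_{j\ge2}\delta_j^{-2}\le\delta_2^{-2}\prod_{j\ge3}\delta_j^{-2}\gamma_j^{1/k},
$$

where an empty minimum is $1$.

Fix $s_2$ and consider an annulus $\delta\le\delta_j<2\delta$, with $\delta$ dyadic and $h/2\le\delta\le2$. Its points with $|\sin\phi_j|\le\delta^{1/2}$ lie in a rectangle of measure $O(\delta(\delta^{3/2}+h))$. At the other points, $\gamma_j\le2\delta^{1/2}$. The integral of $\delta_j^{-2}\gamma_j^{1/k}$ over the annulus is therefore

$$
O\big(\delta^{1/2}+h/\delta+\delta^{1/(2k)}\big),
$$

and the sum over annuli is $O(1)$. It remains to integrate $\delta_2^{-2}$ over $\delta_2\ge\max(h,1/R)$, which gives the logarithm.

(c) Write $s_j=s_1\pm\tau^{-\beta_j}$, where $\tau=|c_1|\ge1$, $\beta_j\ge0$ and $\sum_{j\ge2}\beta_j=1$. Passing through the variables $-\log\delta_j$ shows that, for each choice of signs,

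$$
ds_2\cdots ds_k=\frac{\log^{k-2}\tau}{(k-2)!\,\tau^2}\,d\tau\,d\beta, \tag{A.1}
$$

with $d\beta$ the uniform probability measure on the simplex. The offsets $s_j-s_1$ range over a subset of $[-1,1]^{k-1}$ containing $[0,1/2]^{k-1}$ or its negative. For every nondecreasing $G\ge0$ it follows that

$$
\mathbb E[G(|c_1|)\mid s_1]\asymp\int_1^\infty G(\tau)\,\tau^{-2}\log^{k-2}\tau\,d\tau .
$$

Take $G(\tau)=\min(\tau,R)^2$ and $G(\tau)=\min(\tau,R)$. ∎

**Lemma A.2 (Reduction to one row).** *We have $\alpha\gtrsim1$ and*

$$
\kappa(\overline W)\asymp\sup_{\|u\|=1}\|u\|_{\overline W}^2\lesssim\sup_s\mathbb E[\min(\Lambda^2,1/\lambda)\mid s_1=s]. \tag{A.2}
$$

*If $h>0$ or $\lambda>0$, then also $\kappa(\overline W)\gtrsim\mathbb E\operatorname{tr}M_S$. In that case, for every $y\in\mathbb R^n$,*

$$
x^{(\rho)}-y=\overline P^{-1}\int\psi\,(b-Ay)\,d\mu,\qquad \psi(s)=k\,\mathbb E[A_S^\top M_S\mathbf e_1\mid s_1=s], \tag{A.3}
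$$

*where $\mathbf e_1$ is the first unit vector and $|\psi(s)|\lesssim\mathbb E[\min(\Lambda,\lambda^{-1/2})\mid s_1=s]$.*

*Proof.* The features are bounded, so the eigenvalues of $M_S$ are bounded below and $\|u\|\lesssim\|u\|_{\overline W}$. Linear independence gives $\|Ax\|\asymp|x|$, and $\|Ax\|_{\overline W}^2=x^\top\overline Px\le|x|^2$. Thus $\alpha\gtrsim1$, and the infimum in the definition of $\kappa(\overline W)$ has order one.

Assumption 2.1 gives

$$
(M_S)_{11}\le\min\big(|A_S^+\mathbf e_1|^2,1/\lambda\big)\lesssim\min(\Lambda^2,1/\lambda).
$$

Together with $M_S\preceq k\operatorname{diag}(M_S)$ and exchangeability of the points, this proves (A.2).

For the lower bound on a grid, let the values of $u$ be independent random signs. The average of $\|u\|_{\overline W}^2$ is then $\mathbb E\operatorname{tr}M_S$. For Lebesgue measure and $\lambda>0$, take $u(s)=\sqrt2\cos(2\pi Ns^{(1)})$, where $s^{(1)}$ is the first coordinate. Since $M_S$ is bounded, the Riemann–Lebesgue lemma gives $\|u\|_{\overline W}^2\to\mathbb E\operatorname{tr}M_S$ as $N\to\infty$.

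Finally, (A.3) is the normal equation for $x^{(\rho)}$, and $|A_S^\top M_S\mathbf e_1|^2\le(M_S)_{11}$. ∎

**Lemma A.3 (Newton form).** *Let $d=1$. The matrices $B(S)$ and $B(S)^+$ extend smoothly to a neighborhood of $[0,1]^k$. On that cube the $k$ singular values of $B(S)$ have order one, and (2.2) holds for distinct points.*

*Let $v(S)$ be the last column of $B(S)^+$, and let $S^{(i)}$ be $S$ with $s_i$ moved to the end. Then*

$$
A_S^+\mathbf e_i=c_i\,v(S^{(i)}), \tag{A.4}
$$

*and $v(s,\dots,s)$ is the vector $v(s)$ of Section 5.*

*Proof.* Smoothness of $B$ follows from the Hermite–Genocchi formula [15],

$$
u[s_0,\dots,s_q]=\int_{\Sigma_q}u^{(q)}\Big(s_0+\sum_{j=1}^q\vartheta_j(s_j-s_0)\Big)\,d\vartheta, \tag{A.5}
$$

where the simplex $\Sigma_q=\{\vartheta\ge0:\sum_j\vartheta_j\le1\}$ has volume $1/q!$.

For distinct points and $y\in\mathbb R^k$, the polynomial $\sum_jy_j\prod_{i<j}(s-s_i)$ has divided differences $y_1,\dots,y_k$ and is bounded on $[0,1]$ by $\sqrt k\,|y|$. Assumption 2.1 supplies $x$ with $B(S)x=y$ and $|x|\lesssim|y|$. The smallest singular value of $B(S)$ is thus bounded below, by continuity on the whole cube. Hence $B^+=B^\top(BB^\top)^{-1}$ is smooth.

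The systems $A_Sx=u_S$ and $B(S)x=(u[s_1],\dots,u[s_1,\dots,s_k])^\top$ have the same solutions, which gives (2.2). If $u_S$ is the indicator of the last point, only the last divided difference is nonzero. This gives (A.4). At $S=(s,\dots,s)$, the rows of $B$ are $a^{(j)}(s)^\top/j!$ for $0\le j<k$, which identifies $v(s)$. ∎

**Lemma A.4 (Mean square of a divided difference).** *Let $\chi_\xi(s)=e^{i\xi s}$ and $q\ge1$. Then*

$$
\int_{\mathbb R^q}|\chi_\xi[0,y_1,\dots,y_q]|^2\,dy=\frac{(2\pi|\xi|)^q}{q!}, \tag{A.6}
$$

*and (2.3) holds for every $u\in L^2(\mathbb R)$.*

*Proof.* By (A.5), $\chi_\xi[0,y]=(i\xi)^q\int_{\Sigma_q}e^{i\xi\vartheta\cdot y}d\vartheta$. Plancherel's theorem for the indicator of $\Sigma_q$ gives (A.6).

For almost every $y$, the function $s\mapsto u[s,s+y_1,\dots,s+y_q]$ is a linear combination of translates of $u$, with Fourier transform $\chi_\xi[0,y]\,\hat u(\xi)$. Apply Plancherel's theorem in $s$ and integrate over $y$. ∎

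## Appendix B. Proofs for the Weighted Norm

*Proof of Proposition 2.2.* Lemma A.2 gives $\alpha\gtrsim1$. For $\lambda=0$ we have $u_S^\top M_Su_S=|A_S^+u_S|^2$, so $V=\|r^{(\rho)}\|_{\overline W}^2$. Following [1], write the error $\varepsilon_t=x_t-x^{(\rho)}$ as

$$
\varepsilon_{t+1}=(I-P(S_t))\varepsilon_t+A_{S_t}^+r^{(\rho)}_{S_t}.
$$

The two terms are orthogonal, and the second has mean zero by the normal equation. For $t\ge1$ and $j\ge0$ it follows that

$$
V\le\mathbb E|\varepsilon_t|^2\le(1-\alpha)^t|\varepsilon_0|^2+V/\alpha,
$$

$$
0\le\mathbb E\,\varepsilon_t^\top\varepsilon_{t+j}=\mathbb E\,\varepsilon_t^\top(I-\overline P)^j\varepsilon_t\le(1-\alpha)^j\,\mathbb E|\varepsilon_t|^2 .
$$

Summing over pairs of indices gives both sides of (2.1).

Conditionally on $S_0,\dots,S_{T-2}$, the vector $(T-T_b)\bar x_T$ is $A_{S_{T-1}}^+b_{S_{T-1}}$ plus a bounded term. This proves the last claim. ∎

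*Proof of Theorem 3.1.* The consequences follow from the norm equivalence, Proposition 2.2 and the definition of $x^{(\rho)}$. Lemma A.2 gives $\|u\|\lesssim\|u\|_{\overline W}$ in every dimension. For $d\ge3$, the reverse inequality follows from (A.2) and Lemma A.1(a).

**Dimension one.** By Lemma A.3,

$$
\|u\|_{\overline W}^2\asymp\sum_{j=1}^k\int_{[0,1]^j}|u[s_1,\dots,s_j]|^2\,ds. \tag{B.1}
$$

Applying (2.3) to an extension of $u$ gives $\|u\|_{\overline W}\lesssim\|u\|_X$.

For the converse, put $q=k-1$ and let $\Delta_\tau^q$ be the $q$th forward difference with step $\tau$. We use the difference characterization of $H^{q/2}=B^{q/2}_{2,2}$ on an interval [20, Section 4.4.2]:

$$
\|u\|_{H^{q/2}(0,1)}^2\asymp\|u\|^2+\int_0^{1/q}\int_0^{1-q\tau}\frac{|\Delta_\tau^qu(s)|^2}{\tau^{q+1}}\,ds\,d\tau. \tag{B.2}
$$

Given $s$ and $\tau$, let $y_i=s+i\tau$ for $0\le i\le q$. For $1\le j\le q$, choose $s_j$ in the middle third $I_j$ of $[y_{j-1},y_j]$. Let $f$ be the polynomial of degree less than $q$ that interpolates $u$ at $s_1,\dots,s_q$. Then $\Delta_\tau^qf=0$ and

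$$
u(y_i)-f(y_i)=u[s_1,\dots,s_q,y_i]\prod_{j=1}^q(y_i-s_j).
$$

The product is $O(\tau^q)$. Squaring and averaging over the $s_j$ gives

$$
|\Delta_\tau^qu(s)|^2\lesssim\tau^q\sum_{i=0}^q\int_{I_1\times\dots\times I_q}|u[s_1,\dots,s_q,y_i]|^2\,ds_1\cdots ds_q .
$$

Insert this into (B.2), and in the $i$th term change variables from $s$ to $y=y_i$. For fixed $(s_1,\dots,s_q,y)$, only steps with $\tau/3\le|y-s_1|\le q\tau$ occur. The integral of $d\tau/\tau$ over these steps is at most $\log(3q)$. Hence the double integral in (B.2) is at most a constant times the last term of (B.1).

**Dimension two.** Since $a$ is Lipschitz and $x=A_S^+u_S$ interpolates $u$ on $S$,

$$
|u(s_1)-u(s_2)|\lesssim|s_1-s_2|\,|A_S^+u_S|.
$$

This gives $\|u\|_X\lesssim\|u\|_{\overline W}$.

For the converse, first let $u\in L^2(\mathbb R^2)$. Put $y_1=0$ and let $y=(y_2,\dots,y_k)$ range over $([-1,1]^2)^{k-1}$. Let $N_y(f)$ be the least $L^2([-1,1]^2)$ norm of a polynomial of degree less than $k$ that agrees with $f$ at $y_1,\dots,y_k$. If $s_j=s_1+y_j\in\Omega$ for all $j$, then Assumption 2.1 gives $|A_S^+u_S|\lesssim N_y(u(s_1+\cdot))$. As $N_y^2$ is a Hermitian form in $k$ point values, Plancherel's theorem in $s_1$ yields

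$$
\|u\|_{\overline W}^2\lesssim\int_{\mathbb R^2}|\hat u(\xi)|^2\int N_y(\chi_\xi)^2\,dy\,d\xi,\qquad \chi_\xi(s)=e^{i\xi\cdot s}.
$$

We bound $N_y(\chi_\xi)$ in two ways. First, $N_y(\chi_\xi)\lesssim\sum_i\Lambda_i$, where $\Lambda_i$ is the least norm of a Lagrange polynomial for the node $y_i$. Second, take the univariate Hermite interpolant of $\tau\mapsto e^{i\tau}$ at the numbers $\xi\cdot y_j$. Its Newton coefficients have modulus at most one by (A.5). Composing it with $s\mapsto\xi\cdot s$ shows that

$$
N_y(\chi_\xi)\lesssim R:=(2+|\xi|)^{k-1}.
$$

For each $i$, the offsets $(y_j-y_i)_{j\ne i}$ lie in $[-2,2]^2$ and are a volume-preserving linear function of $y$. Lemma A.1(b), rescaled to that square, gives

$$
\int N_y(\chi_\xi)^2\,dy\lesssim\sum_i\int\min(\Lambda_i,R)^2\,dy\lesssim\log(2+|\xi|).
$$

Now $\log(2+|\xi|)\asymp1+\int_{|z|\le1}|e^{i\xi\cdot z}-1|^2|z|^{-2}dz$. Another application of Plancherel's theorem gives

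$$
\|u\|_{\overline W}^2\lesssim\|u\|_{L^2(\mathbb R^2)}^2+\iint_{|s-s'|\le1}\frac{|u(s)-u(s')|^2}{|s-s'|^2}\,ds\,ds'. \tag{B.3}
$$

Finally, extend $u\in L^2(\Omega)$ by repeated reflection and multiply by a smooth, compactly supported function equal to one on $\Omega$. The map that folds $\mathbb R^2$ onto $\Omega$ is $1$-Lipschitz and is an isometry on each lattice square. Only finitely many pairs of squares contribute to (B.3), so its right side is $O(\|u\|_X^2)$. ∎

## Appendix C. Proofs of the Bias and Variance Bounds

For every nonzero $\gamma\in\mathbb R^k$,

$$
\operatorname{tr}M_S\ge\frac{|\gamma|^2}{|A_S^\top\gamma|^2+\lambda k|\gamma|^2}.
$$

For $d=1$ take $\gamma=c$, so that $A_S^\top\gamma=a[s_1,\dots,s_k]$ is bounded. For $d=2$ take $\gamma=\mathbf e_1-\mathbf e_2$, and for $d\ge3$ take $\gamma=\mathbf e_1$. We obtain

$$
\operatorname{tr}M_S\gtrsim\begin{cases}\min(c_1^2,1/\lambda),&d=1,\\ (\delta_2^2+\lambda)^{-1},&d=2,\\ 1,&d\ge3.\end{cases} \tag{C.1}
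$$

*Proof of Theorem 4.1.* **Condition number.** Lemma A.1(a,b) gives $\mathbb E[\Lambda^2\mid s_1]\lesssim K_m$. For $d=1$ this uses $\int_{s\ne s_1}|s-s_1|^{-2}d\mu\lesssim m$.

Conversely, (C.1) gives $\mathbb E\operatorname{tr}M_S\gtrsim K_m$. For $d=1$, the block consists of consecutive grid points with probability of order $m^{1-k}$, and then $c_1^2\asymp m^{2(k-1)}$. For $d=2$, we have $\mathbb E\,\delta_2^{-2}\asymp\log m$. Lemma A.2 now yields

$$
\kappa(\overline W)\asymp\mathbb E\operatorname{tr}M_S\asymp K_m,\qquad V\le\|r\|_{\overline W}^2\lesssim K_m\|r\|^2. \tag{C.2}
$$

**Bias.** By (A.3) with $y=x^*$, it suffices to prove $\int|\psi|^2d\mu\lesssim1$. For $d\ge2$ this follows from Lemma A.1(a). For $d=1$, (A.4) gives

$$
\psi(s)=\frac{k}{(m-1)\cdots(m-k+1)}\sum_{y_2,\dots,y_k}\frac{v(y_2,\dots,y_k,s)}{\prod_{j=2}^k(s-y_j)} .
$$

The sum is over distinct grid points other than $s$, and the prefactor is $O(h^{k-1})$.

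By Lemma A.3, $v$ extends from $[0,1]^k$ to a smooth $2\pi$-periodic function. Its Fourier coefficients satisfy $\sum_{\omega\in\mathbb Z^k}|\hat v_\omega|(1+|\omega|)^{k-1}<\infty$. By inclusion–exclusion, the indicator that the $y_j$ are distinct is a fixed linear combination, over partitions of $\{2,\dots,k\}$, of the indicators that $y_j$ is constant on each class.

Fix a Fourier mode $\omega$ and a partition. Up to a unimodular factor, $h^{k-1}$ times the corresponding sum is a product over the classes. A class of size $j$ contributes

$$
F_j=h^j\sum_{y\ne s}\frac{e^{i\nu y}}{(s-y)^j},
$$

where $\nu$ is a sum of entries of $\omega$.

For $j\ge2$ we have $|F_j|\le2\sum_{l\ge1}l^{-2}$. For $j=1$, replacing $e^{i\nu y}$ by $e^{i\nu s}$ changes $F_1$ by at most $|\nu|$. What remains is a difference of two harmonic sums, so

$$
|F_1|\le|\nu|+\Big|\sum_{l=1}^{s/h}\frac1l-\sum_{l=1}^{(1-s)/h}\frac1l\Big|\le|\nu|+1+\Big|\log\frac{s+h}{1-s+h}\Big| .
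$$

Summing over modes and partitions gives

$$
|\psi(s)|\lesssim\Big(1+\Big|\log\frac{s+h}{1-s+h}\Big|\Big)^{k-1}.
$$

Every power of the logarithm is integrable at zero, so $\int|\psi|^2d\mu\lesssim1$ uniformly in $h$.

**White noise.** If $b=Ay+z$, then (A.3) and independence give

$$
\mathbb E_z|x^{(\rho)}-y|^2\lesssim\frac{\sigma^2}{m}\int|\psi|^2d\mu\lesssim\frac{\sigma^2}{m}.
$$

The same bound holds for $x^*-y=(\int aa^\top d\mu)^{-1}\int az\,d\mu$, and hence for the bias. By the Pythagorean theorem in the weighted norm,

$$
V=\|z\|_{\overline W}^2-(x^{(\rho)}-y)^\top\overline P(x^{(\rho)}-y).
$$

Thus $\mathbb E_zV=\sigma^2\,\mathbb E\operatorname{tr}M_S-O(\sigma^2/m)$, which has order $\sigma^2K_m$ by (C.2). ∎

*Proof of Theorem 6.1.* Put $R=\lambda^{-1/2}$. Lemma A.1 and (A.2) give $\kappa(\overline W)\lesssim L_\lambda$, using $\Lambda\lesssim|c_1|$ when $d=1$. For the lower bound, take expectations in (C.1). The result has order $L_\lambda$ by Lemma A.1(c) for $d=1$, and by integration in polar coordinates for $d=2$.

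Since $M_SA_SA_S^\top M_S\preceq M_S$,

$$
V\le\|r^{(\rho)}\|_{\overline W}^2\le\|r\|_{\overline W}^2\lesssim L_\lambda\|r\|^2 .
$$

Finally, Lemmas A.1(a,c) and A.2 give $|\psi|\lesssim1$ for $d\ge2$ and $|\psi|\lesssim\log^{k-1}R$ for $d=1$. The bias bounds follow from (A.3). ∎

## Appendix D. Proof of the Cauchy Limit

In this appendix constants may also depend on $\sigma$ and on a fixed $\theta\in\mathbb R^n$. The noise in one step is $\zeta_t=A_{S_t}^+z_t$. By (A.4), its characteristic function is

$$
\varphi(\eta)=\mathbb E\exp\Big(-\frac{\sigma^2}{2}\sum_{i=1}^kc_i^2\,\big(\eta^\top v(S^{(i)})\big)^2\Big)\in(0,1].
$$

**Lemma D.1.** *For $R\ge e$, let $g_R(\eta)=R\,(1-\varphi(\eta/R))/\log^{k-2}R$. Then $g_R(\eta)\lesssim1+|\eta|$, and $g_R\to g$ locally uniformly as $R\to\infty$.*

*Proof.* The expression inside the expectation is symmetric in the points. We may therefore multiply it by $kc_1^2/|c|^2$ without changing its mean:

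$$
1-\varphi(\eta/R)=k\,\mathbb E\bigg[\frac{c_1^2}{|c|^2}\bigg(1-\exp\Big(-\frac{\sigma^2}{2R^2}\sum_ic_i^2\big(\eta^\top v(S^{(i)})\big)^2\Big)\bigg)\bigg].
$$

As $v$ is bounded, the quantity in square brackets is at most $\min(1,C|\eta|^2c_1^2/R^2)$. Apply Lemma A.1(c) with $R/(1+|\eta|)$ in place of $R$ to obtain the first claim. If that ratio is below $\sqrt2$, the claim follows from $1-\varphi\le1$.

Now let $R\to\infty$ with $\eta_R\to\eta$, and use (A.1) with $\tau=Ry$. Fix $s_1\in(0,1)$, $y>0$, the signs, and a vector $\beta$ with distinct positive entries. All points then tend to $s_1$, at different polynomial rates, and eventually lie in $[0,1]$. For $j\ge2$,

$$
\frac{|c_j|}{|c_1|}=\prod_{l\ne1,j}\frac{|s_l-s_1|}{|s_l-s_j|}.
$$

A factor tends to $1$ if $\beta_l<\beta_j$ and to $0$ if $\beta_l>\beta_j$. The ratio therefore tends to $1$ for the point nearest to $s_1$, and to $0$ for every other point. The quantity in square brackets, evaluated at $\eta_R$, tends to

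$$
\tfrac12\Big(1-e^{-\sigma^2y^2(\eta^\top v(s_1))^2}\Big).
$$

After multiplication by $R/\log^{k-2}R$, the density in $y$ tends to $y^{-2}/(k-2)!$. The whole integrand is bounded by a constant times the integrable function $\min(1,y^{-2})\log^{k-2}(e+y)$.

There are $2^{k-1}$ choices of signs, and $\int_0^\infty(1-e^{-\gamma^2y^2})y^{-2}dy=\sqrt\pi\,|\gamma|$. Dominated convergence gives $g_R(\eta_R)\to g(\eta)$. Since $g$ is continuous, the convergence is locally uniform. ∎

*Proof of Theorem 5.1.* The errors $\varepsilon_t=x_t-x^*$ satisfy $\varepsilon_{t+1}=Q_t\varepsilon_t+\zeta_t$, and for fixed $\eta$,

$$
\mathbb E|Q_t\eta|^2\le(1-\alpha)|\eta|^2. \tag{D.1}
$$

By (A.4) and (A.1), $\mathbb E|\zeta_t|^{1/2}<\infty$. Unroll the recursion, use subadditivity of $|\cdot|^{1/2}$, and apply (D.1) with Jensen's inequality. This gives $\sup_t\mathbb E|\varepsilon_t|^{1/2}<\infty$, so the iterates are bounded in probability.

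**Reversing time.** Set $N=T-T_b$ and $R=N\log^{k-2}T$, so that $(\log^{k-2}R)/R\sim1/N$. Define

$$
\eta_T=\theta,\qquad \eta_t=Q_t\eta_{t+1}+\theta\,\mathbf 1_{t>T_b}\quad(0\le t<T).
$$

Telescoping $\eta_t^\top\varepsilon_t$ gives

$$
\frac{\theta^\top(\bar x_T-x^*)}{\log^{k-2}T}=\frac{\eta_0^\top\varepsilon_0}{R}+\sum_{t=0}^{T-1}\frac{\eta_{t+1}^\top\zeta_t}{R}. \tag{D.2}
$$

By (D.1), $\mathbb E|\eta_t|^2\lesssim1$, so the first term tends to zero in probability. The vector $\eta_{t+1}$ depends only on blocks drawn after time $t$. Read in decreasing order of $t$, the sum is therefore adapted, and the conditional characteristic function of its $t$th term, evaluated at $1$, is $\varphi(\eta_{t+1}/R)$.

**The product of conditional characteristic functions.** The sequence $\eta_t^\infty=\theta+Q_t\theta+Q_tQ_{t+1}\theta+\cdots$ is stationary and ergodic. By (D.1),

$$
\sum_{t=T_b+1}^T\mathbb E|\eta_t-\eta_t^\infty|+\sum_{t=0}^{T_b}\mathbb E|\eta_t|\lesssim1 .
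$$

Since $g$ is a seminorm, the ergodic theorem gives $N^{-1}\sum_{t=1}^Tg(\eta_t)\to\Gamma(\theta)$ in $L^1$.

Lemma D.1 implies that $\sup_\eta|g_R(\eta)-g(\eta)|/(1+|\eta|^2)\to0$. As $T\le2N$, we may replace $g$ by $g_R$ and conclude that

$$
\sum_{t=1}^T\big(1-\varphi(\eta_t/R)\big)\to\Gamma(\theta)\quad\text{in probability}.
$$

The largest term is $O(\max_t(1+|\eta_t|)/N)$, which tends to zero in probability by the second moment bound. Hence $\prod_{t=1}^T\varphi(\eta_t/R)\to e^{-\Gamma(\theta)}$ in probability.

**The limit.** We apply the principle of conditioning [21]: if the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the sum converges to that constant. Thus the characteristic function of (D.2), evaluated at $1$, tends to $e^{-\Gamma(\theta)}$. The function $\Gamma$ is a finite seminorm, so Lévy's continuity theorem gives convergence in distribution.

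By Jensen's inequality,

$$
\Gamma(\theta)\ge g(\mathbb E\eta_0^\infty)=g(\overline P^{-1}\theta).
$$

This is positive for $\theta=\overline Pv(1/2)$. For that $\theta$, the variable $\theta^\top Z$ has a nondegenerate Cauchy distribution, so $Z\ne0$ almost surely. ∎

## Appendix E. Proofs for Large Blocks

We use two classical facts [17, Chapter 5]. For strictly increasing knots $(t_i)$, let $N_i$ be the B-spline of degree $p-1$ on $t_i,\dots,t_{i+p}$, normalized to have integral one. Then

$$
p!\,f[t_i,\dots,t_{i+p}]=\int N_if^{(p)},\qquad
\Big\|\sum_i\gamma_i(t_{i+p}-t_i)^{1/2}N_i\Big\|_{L^2(\mathbb R)}^2\asymp\sum_i|\gamma_i|^2. \tag{E.1}
$$

The second is de Boor's stability theorem, whose constants depend only on $p$.

*Proof of Theorem 7.1.* **A fixed block.** For $f=Ax$,

$$
|x|^2=|\hat f(0)|^2+(2\pi)^{-2p}\|f^{(p)}\|^2\asymp|f(s_1)|^2+\|f^{(p)}\|^2,
$$

because $|\hat f(0)-f(s_1)|\le\|f'\|\le\|f^{(p)}\|$.

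Let $(t_i)$ enumerate $S+\mathbb Z$ in increasing order. A function $F\in L^2(\mathbb T)$ is the $p$th derivative of a periodic interpolant of $u$ exactly when

$$
\int N_iF=p!\,u[t_i,\dots,t_{i+p}]\qquad(1\le i\le k). \tag{E.2}
$$

Necessity follows from (E.1). For sufficiency, choose $f$ on $\mathbb R$ with $f^{(p)}=F$ that matches $u$ at $p$ consecutive knots. By (E.2) and periodicity of the data, it matches $u$ at every knot. Then $f(\cdot+1)-f$ is a polynomial with infinitely many zeros, so $f$ is periodic.

The stability estimate in (E.1) also holds for the $k$ periodized B-splines in $L^2(\mathbb T)$. To see this, repeat the coefficients over $L$ periods, divide by $L$, and let $L\to\infty$. Their normalized Gram matrix thus has eigenvalues of order one. Taking the solution of (E.2) with least norm gives

$$
|A_S^+u_S|^2\asymp|u(s_1)|^2+\sum_{i=1}^k(t_{i+p}-t_i)\,|u[t_i,\dots,t_{i+p}]|^2. \tag{E.3}
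$$

**Averaging over blocks.** Given one sample point, the distances $0<y_1<\dots<y_p<1$ to the next $p$ points have density $\frac{(k-1)!}{(k-1-p)!}(1-y_p)^{k-1-p}$. By Parseval's identity, the expectation of the sum in (E.3) is $\sum_{\xi\ne0}\tilde w(\xi)|\hat u(\xi)|^2$. Rescaling the distances by $\omega=2\pi|\xi|$ gives

$$
\tilde w(\xi)=\frac{k!}{(k-1-p)!}\,\omega^{p-1}\int_0^\omega(1-\tau/\omega)^{k-1-p}\,\tau D(\tau)\,d\tau, \tag{E.4}
$$

where, with $\chi(s)=e^{is}$,

$$
D(\tau)=\frac1{(p-1)!}\int_{[0,\tau]^{p-1}}|\chi[0,y,\tau]|^2\,dy .
$$

For $\tau\le1$, formula (A.5) gives $|\chi[0,y,\tau]|\asymp1$, and so $D(\tau)\asymp\tau^{p-1}$.

For large $\tau$, use the recurrence $\tau\chi[0,y,\tau]=\chi[y,\tau]-\chi[0,y]$. If $p=1$, it gives $\tau^2D(\tau)=|e^{i\tau}-1|^2$. If $p\ge2$, the function $\Phi(y)=\chi[0,y]$ lies in $L^2(\mathbb R^{p-1})$ by (A.6), and $\chi[y,\tau]=e^{i\tau}\Phi(y-\tau\mathbf 1)$. Since $\int|\Phi(y)\Phi(y-\tau\mathbf 1)|\,dy\to0$, we get

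$$
(p-1)!\,\tau^2D(\tau)\to\int_{[0,\infty)^{p-1}}|\Phi|^2+\int_{(-\infty,0]^{p-1}}|\Phi|^2\in(0,\infty).
$$

In both cases, $G(\tau)=\int_0^\tau yD(y)\,dy$ satisfies

$$
G(\tau)\asymp\tau^{p+1}\quad(\tau\le1),\qquad G(\tau)\asymp\log(e\tau)\quad(\tau\ge1). \tag{E.5}
$$

The integral in (E.4) has order $G(\omega/k)$. For the lower bound, restrict it to $\tau\le\omega/k$, where the first factor is at least $1/e$. For the upper bound, that factor is at most $e^{p+1}e^{-k\tau/\omega}$. Split the range into intervals of length $\omega/k$ and use $G(j\tau)\lesssim j^{p+1}G(\tau)$ for $j\ge1$, which follows from (E.5).

Finally, $k!/(k-1-p)!\asymp k^{p+1}$. Therefore $\tilde w(\xi)\asymp k^{p+1}\omega^{p-1}G(\omega/k)\asymp w(\xi)$ for $\xi\ne0$. The first term of (E.3) contributes $\|u\|^2$, which completes the proof because $w\ge1$. ∎

*Proof of Corollary 7.2.* Removing features can only increase the least norm of an interpolant. The lower bound of Theorem 7.1 thus holds for finite $J$, and

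$$
x^\top\overline Px=\|Ax\|_{\overline W}^2\gtrsim|x|^2\min_{|\xi|\le J}\frac{w(\xi)}{(1+|\xi|)^{2p}}.
$$

Since $\tau^{-p-1}\log(e\tau)$ decreases for $\tau\ge1$, the minimum has order $(k/J)^{p+1}\log(eJ/k)$. This proves the first claim.

The singular values satisfy $\sigma_j\asymp j^{-p}$. Let $E_l$ be the $l$th elementary symmetric polynomial in $\sigma_1^2,\dots,\sigma_n^2$, and let $E_l^{(i)}$ omit $\sigma_i^2$. Under volume sampling, the eigenvalues of $\overline P$ are $\sigma_i^2E_{k-1}^{(i)}/E_k$; see [6] or [1, Appendix E].

Counting each $k$-subset once for each of its $(k-1)$-subsets gives $kE_k\ge E_{k-1}\sum_{j\ge k}\sigma_j^2$. Since $n\ge2k$,

$$
\alpha^{\rm vol}\le\frac{\sigma_n^2E_{k-1}}{E_k}\le\frac{k\sigma_n^2}{\sum_{j\ge k}\sigma_j^2}\lesssim(k/n)^{2p}.\qquad∎
$$
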